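# Cubic Threshold for Intrinsic Reduced Attitude Formation on Thick Odd Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the sign-reversed consensus protocol on the 2-sphere, an undirected ring with an odd number $n$ of agents reaches an equidistant great-circle formation from almost every initial state. We study how far this property survives when each agent is replaced by a team of $m$ agents and consecutive teams are joined by connected regular bipartite graphs of a common degree, with unit gains. It survives on every such network if $n>240m^3$, and the exponent 3 cannot be lowered. For the direct product of two odd rings, a 4-regular network of this kind, we locate the transition at $n=(3/\pi^3+o(1))m^3$ as $m\to\infty$. Above the transition, convergence is almost global. For $m<n\le 3m^3/\pi^3-O(m^2)$ there is a second asymptotically stable manifold of formations, which are not planar and are given explicitly by Jacobi elliptic functions.

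## 1 Introduction

A rigid body that only has to point an instrument is described by its reduced attitude, a point of the sphere $\mathcal S^2$. Since the sphere is compact, agents that merely push their neighbors away can settle into a rigid pattern. The pattern is then encoded in the inter-agent graph rather than in the controller. Song, Markdahl, Zhang, Hu and Hong [1] developed this *intrinsic* approach for rings, and it was also applied to the regular polyhedra [2,3]. On an undirected ring of $n$ agents, the protocol of [1] leads almost every initial state to two antipodal points if $n$ is even. If $n$ is odd, it leads to the *cyclic formation*, which consists of $n$ equidistant points on a great circle.

The even half of this result is now understood in full generality. On a bipartite graph, a change of signs turns the protocol into ordinary consensus, and consensus on $\mathcal S^2$ is almost global on every connected undirected graph [4]; see also [5,6]. No change of signs removes an odd cycle. This leaves the question of how much an odd ring can be enlarged before the cyclic formation stops being almost globally attractive.

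We address this question for *thick rings*, in which each of the $n$ directions of the formation is to be taken by a team of $m$ agents. Consecutive teams are joined by connected regular bipartite graphs of a common degree, and the control law is exactly that of [1]. For even $n$, the results just quoted allow teams of any size. For odd $n$, we prove the following.

1. On every thick ring with $n>240m^3$, the cyclic formation is almost globally asymptotically stable (Theorem 4.3).
2. Cubic growth is necessary. For an absolute constant $C_0$, the direct product of two rings of odd lengths $n$ and $m$ carries a second asymptotically stable manifold of formations whenever $m<n\le 3m^3/\pi^3-C_0m^2$ (Theorem 5.5).
3. For this product the constant $3/\pi^3$ is exact. Given $\varepsilon>0$, almost global stability holds for $n\ge(3+\varepsilon)m^3/\pi^3$ once $m$ is large (Theorem 4.5).

The closed loop is the gradient flow of the rank-three Burer–Monteiro relaxation of Max-Cut. Our results differ from the literature on that problem in two ways. (i) The spectral conditions of [6,7,8] that exclude spurious minima on $\mathcal S^2$ certify a collinear optimum, and the cyclic formation is not collinear. Other guarantees need a sphere whose dimension grows with the number of agents [9] or with the rank-width of the cost matrix [10]. (ii) The spurious points in [11,12] are obtained by designing the weights. Ours occur on unweighted arc-transitive graphs of degree four, and they persist asymptotically up to the length at which all spurious minima disappear. We know of no earlier bound, in either direction, on the admissible thickness of an odd ring.

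Several ideas are borrowed. The cyclic formations form a copy of $\mathcal{SO}(3)$, whose fundamental group is known to produce defects in frustrated magnets [13] and multistability in synchronization [14]. Our second formation is a lattice version of the Belavin–Polyakov soliton [15], a map that covers the sphere once. Lattice effects make such solitons collapse [16], whereas nonconstant boundary data can sustain them in the continuum [17]. Elliptic profiles are known for spins on a continuous cylinder [18] and for anisotropic spin chains [19]. Our test fields are those of [4,20], multiplied by a cutoff. What is new is the stability analysis on the thick ring and the matching proof that no other stable formation exists beyond the threshold.

Section 2 collects the tools and Section 3 states the problem. Section 4 proves the two convergence theorems, Section 5 constructs the competing formation, and Section 6 concludes. Four auxiliary proofs are deferred to Appendix A.

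## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\widehat xy=x\times y$, and $\Delta a_j=a_{j+1}-a_j$. A sequence is *periodic* if $a_{j+n}=a_j$ and *antiperiodic* if $a_{j+n}=-a_j$. The letter $C$ denotes absolute constants, which may change from line to line.

A *second-order point* of a function is a critical point with positive semidefinite Hessian. A set is *almost globally asymptotically stable* if it is asymptotically stable and attracts all initial states outside a null set. We use the following standard facts.

**Lemma 2.1.** *Let $V$ be real analytic on a finite product of spheres, and consider its negative gradient flow.*

*(i) The set of global minimizers is asymptotically stable, and almost every trajectory converges to a second-order point.*

*(ii) Let $\mathcal M$ be the image of an immersion of a closed connected $q$-dimensional manifold. If every point of $\mathcal M$ is a second-order point whose Hessian has nullity $q$, then $\mathcal M$ is asymptotically stable.*

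Part (i) follows from the Łojasiewicz inequality and the center-stable manifold theorem; see [6, Section 1.2]. In (ii), the implicit function theorem confines the nearby critical points to a $q$-dimensional manifold, which must coincide locally with $\mathcal M$. By the Morse–Bott lemma, $V-V|_{\mathcal M}$ is then a strict Lyapunov function near $\mathcal M$.

For a modulus $\kappa\in(0,1)$, let $\operatorname{am}$ be the inverse of $\vartheta\mapsto\int_0^\vartheta(1-\kappa^2\sin^2t)^{-1/2}dt$, and let $K=\operatorname{am}^{-1}(\pi/2)$. The Jacobi functions are
$$\operatorname{sn}=\sin\operatorname{am},\qquad \operatorname{cn}=\cos\operatorname{am},\qquad \operatorname{dn}=\operatorname{am}'=\sqrt{1-\kappa^2\operatorname{sn}^2}.$$
A shift by $2K$ preserves $\operatorname{dn}$ and changes the signs of $\operatorname{sn}$ and $\operatorname{cn}$. With $D=1-\kappa^2\operatorname{sn}^2\theta\operatorname{sn}^2\tau$, the addition theorems [21, Chapter 22] give
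$$
\begin{aligned}
\operatorname{sn}(\theta+\tau)+\operatorname{sn}(\theta-\tau)&=2\operatorname{sn}\theta\operatorname{cn}\tau\operatorname{dn}\tau/D,\\
\operatorname{cn}(\theta+\tau)+\operatorname{cn}(\theta-\tau)&=2\operatorname{cn}\theta\operatorname{cn}\tau/D,\\
\operatorname{dn}(\theta+\tau)+\operatorname{dn}(\theta-\tau)&=2\operatorname{dn}\theta\operatorname{dn}\tau/D,\\
\operatorname{sn}(\theta+\tau)\operatorname{sn}(\theta-\tau)&=(\operatorname{sn}^2\theta-\operatorname{sn}^2\tau)/D,\\
\operatorname{dn}\theta\operatorname{dn}(\theta+\tau)+\kappa^2\operatorname{cn}\tau\operatorname{sn}\theta\operatorname{sn}(\theta+\tau)&=\operatorname{dn}\tau .
\end{aligned}\tag{1}
$$
The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *For every $\kappa\in(0,1)$ we have $|\operatorname{dn}'|\le\operatorname{dn}$ and*
$$e^{-|\theta|}\le\operatorname{dn}\theta\le10e^{-|\theta|}\quad(|\theta|\le K),\qquad \int_{-K}^K\operatorname{dn}^4\le\frac43+500e^{-2K}.$$

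Let $\mathcal Z=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$ be the flat cylinder with coordinates $(t,\varphi)$, and let $\partial_\pm=(\partial_t\pm\partial_\varphi)/\sqrt2$.

**Lemma 2.3.** *Suppose $X\in W^{1,4}_{\rm loc}(\mathcal Z,\mathcal S^2)$ is not constant and $\operatorname{div}(X\times\nabla X)=0$ weakly. Then*
$$\int_{\mathcal Z}\big(\|\partial_+X\|^4+\|\partial_-X\|^4\big)\ge\frac{16\pi}3 .$$

## 3 Problem formulation and closed-loop system

### 3.1 Intrinsic formation on thick rings

The agents are the vertices of an undirected graph $\mathcal G$, and $\mathcal N_u$ is the set of neighbors of agent $u$. Its reduced attitude $\Gamma_u\in\mathcal S^2$ obeys the kinematics and control law of [1]:
$$\dot\Gamma_u=\widehat\omega_u\Gamma_u,\qquad \omega_u=-\sum_{w\in\mathcal N_u}\widehat\Gamma_u\Gamma_w. \tag{2}$$

**Assumption 3.1.** The number $n\ge3$ is odd. The agents are divided into teams $\mathcal V_j$, $j\in\mathbb Z_n$, of $m$ agents each, and every edge joins consecutive teams. For some $d\ge1$ and every $j$, the bipartite graph $\mathcal B_j$ between $\mathcal V_j$ and $\mathcal V_{j+1}$ is connected and $d$-regular.

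The odd ring of [1] is the case $m=d=1$. The cyclic formation manifold is
$$\mathcal M_o=\big\{\mathbf\Gamma:\ \Gamma_u=\exp\big(j(\pi-\pi/n)\widehat a\big)b\ \text{ for } u\in\mathcal V_j,\ \ a,b\in\mathcal S^2,\ a^Tb=0\big\}.$$

*Thick ring problem:* determine how large $n$ must be, in terms of $m$, for $\mathcal M_o$ to be almost globally asymptotically stable under (2).

Our main example is the direct product $\mathcal T_{n,m}$ of two rings of odd lengths $n>m\ge3$. Its agents are the pairs $(j,i)\in\mathbb Z_n\times\mathbb Z_m$, and $(j,i)$ has the four neighbors $(j\pm1,i\pm1)$. Each $\mathcal B_j$ is a cycle of length $2m$, so Assumption 3.1 holds with $d=2$.

### 3.2 Closed-loop system and its Hessian

System (2) is the negative gradient flow of $V=\sum_{uw}(1+\Gamma_u^T\Gamma_w)$, where the sum runs over edges. Unroll the ring, so that the teams are indexed by $j\in\mathbb Z$, and put
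$$x_u=(-1)^j\Gamma_u,\qquad u\in\mathcal V_j .$$
Then $x$ is antiperiodic: it changes sign after one turn around the ring. Unless stated otherwise, sums run over one turn. Define
$$\eta_{uw}=1-x_u^Tx_w=\tfrac12\|x_u-x_w\|^2,\qquad \rho_u=\sum_{w\in\mathcal N_u}\eta_{uw}.$$
Then $V=\sum_{uw}\eta_{uw}$, and the equilibria are the solutions of
$$\sum_{w\in\mathcal N_u}(x_u-x_w)=\rho_ux_u. \tag{3}$$
At an equilibrium, the Hessian of $V$ on antiperiodic fields $v_u\perp x_u$ is
$$Q(v)=\sum_{uw}\Big[(1-\eta_{uw})\big(\|v_u\|^2+\|v_w\|^2\big)-2v_u^Tv_w\Big]. \tag{4}$$

The following lemma is essentially the odd ring theorem of [1]. Appendix A includes a short proof.

**Lemma 3.2.** *Under Assumption 3.1, a second-order point of $V$ that is constant on each team belongs to $\mathcal M_o$.*

Since $V$ is constant on $\mathcal M_o$, Lemmas 2.1 and 3.2 show that $\mathcal M_o$ is almost globally asymptotically stable whenever all second-order points are constant on teams.

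On $\mathcal T_{n,m}$ we set
$$\alpha=\pi/m$$
and label the unrolled agent $(j,i)$ by $(j,k)$, where $k\in\mathbb Z_{2m}$ satisfies $k\equiv i\pmod m$ and $k\equiv j\pmod 2$. The neighbors of $(j,k)$ are $(j\pm1,k\pm1)$, and antiperiodicity reads
$$x_{j+n,k+m}=-x_{j,k}. \tag{5}$$

**Remark 3.3.** The adjacency eigenvalues of $\mathcal T_{n,m}$ are $4\cos(2\pi a/n)\cos(2\pi b/m)$ for integers $a,b$. Since $n>m$, the least one is $-4\cos(\pi/n)$, and its eigenvectors are constant on teams. The resulting lower bound for $V$ is attained on $\mathcal M_o$. By Lemma 3.2, $\mathcal M_o$ is exactly the set of global minimizers, so it is asymptotically stable. Only its region of attraction is in question.

## 4 Cyclic formation

Throughout this section Assumption 3.1 holds. We first show that the second-order condition controls the fourth powers of the distances $\|x_u-x_w\|$ between neighbors.

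**Lemma 4.1.** *At a second-order point, every real antiperiodic sequence $\phi$ satisfies*
$$\sum_j\phi_j\phi_{j+1}\sum_{uw\in\mathcal B_j}\eta_{uw}^2\le dm\sum_j(\Delta\phi_j)^2. \tag{6}$$
*In particular, if $n\ge20$, then*
$$\sum_u\rho_u^2\le40d^2m/n. \tag{7}$$

**Proof.** Let $\Pi_u=I-x_ux_u^T$. Insert $v_u=\phi_j\Pi_ua$, $u\in\mathcal V_j$, in (4) and sum over the three coordinate vectors $a$. We have $\operatorname{tr}\Pi_u=2$ and $\operatorname{tr}(\Pi_u\Pi_w)=2(1-\eta_{uw})+\eta_{uw}^2$. Hence
$$0\le2\sum_j\sum_{uw\in\mathcal B_j}\big[(1-\eta_{uw})(\Delta\phi_j)^2-\phi_j\phi_{j+1}\eta_{uw}^2\big].$$
This gives (6), because $\mathcal B_j$ has $dm$ edges.

Adding (6) for $\phi_j=\cos(\pi j/n)$ and $\phi_j=\sin(\pi j/n)$ yields $\cos(\pi/n)\sum\eta_{uw}^2\le\pi^2dm/n$. For $n\ge20$ we have $\pi^2/\cos(\pi/n)\le10$. Finally, $\sum\rho_u^2\le4d\sum\eta_{uw}^2$ by the Cauchy–Schwarz inequality. ∎

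To measure disagreement within teams, let $\bar x_j$ be the mean of $x$ over $\mathcal V_j$. For $u\in\mathcal V_j$ put
$$y_u=x_u-\bar x_j,\qquad Y_j=\sum_{w\in\mathcal V_j}\|y_w\|^2,\qquad \gamma_u=\tfrac12\big(\|y_u\|^2+Y_j/m\big).$$
Let $E_j=\sum_{uw\in\mathcal B_j}\|y_u-y_w\|^2$ and $E=\sum_jE_j$.

**Lemma 4.2.** *At every equilibrium,*
$$E=\sum_u\rho_u\gamma_u. \tag{8}$$
*Moreover,*
$$\gamma_u\le\frac{4m}dE_j\quad(u\in\mathcal V_j),\qquad \sum_{u\in\mathcal V_j}\gamma_u=Y_j\le\frac{2m^2}dE_j. \tag{9}$$
*In particular, $E=0$ only if $x$ is constant on teams.*

**Proof.** Multiply (3) by $y_u^T$ and sum over $u$. The left side becomes $\sum_{uw}(x_u-x_w)^T(y_u-y_w)$. This equals $E$, since regularity makes the differences $y_u-y_w$, oriented from $\mathcal V_j$ to $\mathcal V_{j+1}$, sum to zero over $\mathcal B_j$. On the right side, $\|x_u-y_u\|^2=\|\bar x_j\|^2=1-Y_j/m$ gives $x_u^Ty_u=\gamma_u$.

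Each of the $2m$ vertices of the bipartite graph $\mathcal B_j$ is adjacent to at most two vertices of a given shortest path. Such a path therefore has at most $4m/d$ vertices. By Cauchy–Schwarz, $\|y_u-y_w\|^2\le(4m/d)E_j$ for all $u,w\in\mathcal V_j$. Now (9) follows from
$$y_u=\frac1m\sum_{w\in\mathcal V_j}(y_u-y_w),\qquad Y_j=\frac1{2m}\sum_{u,w\in\mathcal V_j}\|y_u-y_w\|^2.\qquad∎$$

**Theorem 4.3.** *Suppose Assumption 3.1 holds and $n>240m^3$. Then $\mathcal M_o$ is almost globally asymptotically stable under (2).*

**Proof.** Take a second-order point. By regularity,
$$d\,|\Delta Y_j|\le\sum_{uw\in\mathcal B_j}\|y_u-y_w\|\,\|y_u+y_w\|\le\sqrt{2d\,E_j(Y_j+Y_{j+1})}.$$
Cauchy–Schwarz and (9) give $\sum_j|\Delta Y_j|\le2\sqrt2\,mE/d$. Since $Y$ is periodic,
$$\max_jY_j\le\frac1n\sum_jY_j+\frac12\sum_j|\Delta Y_j|\le\Big(\frac{2m}n+\sqrt2\Big)\frac mdE\le\frac{3m}{2d}E .$$
Using (9) again, $\sum_u\gamma_u^2\le(4m/d)\sum_jE_jY_j\le6m^2E^2/d^2$. Then (7) and (8) imply
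$$E^2\le\sum_u\rho_u^2\,\sum_u\gamma_u^2\le\frac{240m^3}nE^2 .$$
Thus $E=0$, and the point is constant on teams. ∎

For $\mathcal T_{n,m}$ we obtain the exact constant by passing to a continuum limit. The next lemma ensures that this limit is not constant.

**Lemma 4.4.** *Suppose $\mathcal G=\mathcal T_{n,m}$, $m\ge10^4$ and $n\ge m^3/11$. At a second-order point that is not constant on teams, there are $u\in\mathcal V_j$ and $w\in\mathcal V_{j'}$ with $|j-j'|\le m$ and $\|x_u-x_w\|>10^{-5}$.*

**Proof.** Let $\delta$ be the largest distance between two such agents, and let $b=\max_j\|\Delta\bar x_j\|$. Then $\gamma_u\le\delta^2$ and $\eta_{uw}\le\|y_u-y_w\|^2+b^2$. Hence (8) and (9) give $E\le2\delta^2E+4b^2m^2E$. As $E>0$,
$$1\le2\delta^2+4(mb)^2. \tag{10}$$

Summing (3) over a team gives $\|\Delta\bar x_j-\Delta\bar x_{j-1}\|\le\frac1{2m}\sum_{u\in\mathcal V_j}\rho_u$. By (7), $\sum\rho_u^2\le(42/m)^2$. Let $q=\lfloor10^{-4}m\rfloor$. For $0\le i<q$, Cauchy–Schwarz yields
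$$\|\Delta\bar x_{j+i}-\Delta\bar x_j\|\le\frac{\sqrt{qm}}{2m}\cdot\frac{42}m\le\frac{0.21}m .$$
Average over $i$ and use $\|\bar x_{j+q}-\bar x_j\|\le\delta$. This gives $mb\le2\cdot10^4\delta+0.21$, which contradicts (10) if $\delta\le10^{-5}$. ∎

**Theorem 4.5.** *For every $\varepsilon>0$ there is an $m_0$ with the following property. If $m\ge m_0$ and $n\ge(3+\varepsilon)m^3/\pi^3$ are odd, then $\mathcal M_o$ is almost globally asymptotically stable under (2) on $\mathcal T_{n,m}$.*

**Proof.** Otherwise there is a sequence of graphs with $m\to\infty$ and $n\alpha^3\ge3+\varepsilon$, each having a second-order point that is not constant on teams. Since $3/\pi^3>1/11$, Lemma 4.4 applies. Shift the labels so that one of its two agents lies in $\mathcal V_0$.

Place agent $(j,k)$ at $(\alpha j,\alpha k)\in\mathcal Z$. The edges then tile $\mathcal Z$ by squares of side $\sqrt2\alpha$, with sides in the directions $\partial_\pm$. Let $X_m:\mathcal Z\to\mathbb R^3$ interpolate $x$ bilinearly on each square. On a square, $\partial_\pm X_m$ is a convex combination of the difference quotients along two parallel sides, and each weight has mean $1/2$. By convexity,
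$$\int_{\rm square}\big(\|\partial_+X_m\|^4+\|\partial_-X_m\|^4\big)\le\alpha^{-2}\sum_{\text{four sides}}\eta_{uw}^2 .$$

Apply (6) with $\phi_j=1-2|j|/(n-1)$ for $|j|\le(n-1)/2$, extended antiperiodically. The right side of (6) is $8m/(n-1)$. All products $\phi_j\phi_{j+1}$ are nonnegative. They tend uniformly to $1$ on any bounded range of $\alpha j$, because $n\alpha\to\infty$. Each edge lies in two squares, so for every $T>0$,
$$\limsup_{m\to\infty}\int_{|t|\le T}\big(\|\partial_+X_m\|^4+\|\partial_-X_m\|^4\big)\le\limsup_{m\to\infty}\frac{16m}{\alpha^2(n-1)}\le\frac{16\pi}{3+\varepsilon}. \tag{11}$$
By Morrey's embedding, a subsequence converges locally uniformly, and weakly in $W^{1,4}_{\rm loc}$, to a map $X$. It takes values in $\mathcal S^2$, since the vertices become dense. By Lemma 4.4, it is not constant on $\{|t|\le\pi\}$.

Next we pass to the limit in (3), which implies $\sum_{w\in\mathcal N_u}x_u\times x_w=0$. For $\zeta\in C_c^\infty(\mathcal Z)$, summation by parts over the whole unrolled graph gives
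$$\sum_{uw}\big(\zeta(w)-\zeta(u)\big)\,x_u\times(x_w-x_u)=0 .$$
Orient the edges toward increasing $j$, and divide each term equally between the two adjacent squares. On such a square, $x_u(\zeta(w)-\zeta(u))/(\sqrt2\alpha)$ differs from $X\partial_\pm\zeta$ by a uniform $o(1)$. The mean of $\partial_\pm X_m$ over the square is the average of the two difference quotients of $x$, and these quotients are locally bounded in $L^4$. Therefore $\sum_\pm\int\partial_\pm\zeta\;X\times\partial_\pm X_m\to0$. Weak convergence gives $\operatorname{div}(X\times\nabla X)=0$.

By (11) and weak lower semicontinuity, the integral in Lemma 2.3 is at most $16\pi/(3+\varepsilon)$. This contradicts that lemma. ∎

## 5 Elliptic formation

In this section $\mathcal G=\mathcal T_{n,m}$ with $n>m\ge5$. We construct a manifold of equilibria and prove that it is stable almost up to the threshold of Theorem 4.5.

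For a modulus $\kappa$, let $\tau=\operatorname{am}^{-1}(\alpha)$, so that $\alpha\le\tau\le\tan\alpha$. The ratio $2K/\tau$ is continuous in $\kappa$. It tends to $m$ as $\kappa\to0$ and to infinity as $\kappa\to1$. We may therefore fix $\kappa\in(0,1)$ with
$$2K=n\tau .$$
Put
$$c=\cos\alpha=\operatorname{cn}\tau,\qquad s=\sin\alpha=\operatorname{sn}\tau,\qquad p=\operatorname{dn}\tau .$$
Then $c<p<1$ and $\kappa^2s^2=1-p^2$. For a phase $\theta\in\mathbb R$, let
$$\theta_j=\theta+j\tau,\qquad r_j=\operatorname{dn}\theta_j,\qquad z_j=\kappa\operatorname{sn}\theta_j,$$
and define
$$x_{j,k}=\big(r_j\cos k\alpha,\ r_j\sin k\alpha,\ z_j\big)^T. \tag{12}$$
These are unit vectors and satisfy (5). Each team forms a regular $m$-gon on a circle of latitude, and the height of the circle varies along the ring. We call (12) an *elliptic formation*. Let $\mathcal M_*$ be the set of all rotations of elliptic formations, over all phases. Its elements are not planar, so $\mathcal M_*\cap\mathcal M_o=\emptyset$.

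With $D_j=1-s^2z_j^2$ and $\mu_j=2cp/D_j$, the identities (1) read
$$
\begin{gathered}
z_{j-1}+z_{j+1}=\mu_jz_j,\qquad c(r_{j-1}+r_{j+1})=\mu_jr_j,\\
p(\operatorname{cn}\theta_{j-1}+\operatorname{cn}\theta_{j+1})=\mu_j\operatorname{cn}\theta_j,
\end{gathered}\tag{13}
$$
$$z_{j-1}z_{j+1}=(p^2-r_j^2)/D_j,\qquad r_jr_{j+1}+cz_jz_{j+1}=p. \tag{14}$$

For an integer $l$ with $|l|\le(m-1)/2$, let $c_l=\cos l\alpha$ and $s_l=\sin l\alpha$. Consider the real sequences $U_j=(A_j,B_j)^T$ with
$$A_{j+n}=(-1)^{l+1}A_j,\qquad B_{j+n}=(-1)^lB_j, \tag{15}$$
and define on them the quadratic form
$$Q_l(U)=\sum_j\big(\mu_j\|U_j\|^2-2U_j^TG_jU_{j+1}\big),\qquad 
G_j=\begin{bmatrix}pc_l&-ss_lz_j\\-ss_lz_{j+1}&cc_l\end{bmatrix}. \tag{16}$$

**Lemma 5.1.** *The state (12) is an equilibrium. After complexification, its Hessian is the direct sum of the forms $2mQ_l$, $|l|\le(m-1)/2$.*

**Proof.** By (13), the four neighbors of $x_{j,k}$ sum to $2\mu_jx_{j,k}$. Hence (12) is an equilibrium, and the coefficient of $\|v_{j,k}\|^2$ in (4) is $2\mu_j$. Use the orthonormal tangent frame
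$$e=(z_j\cos k\alpha,\ z_j\sin k\alpha,\ -r_j)^T,\qquad \tilde e=(-\sin k\alpha,\ \cos k\alpha,\ 0)^T .$$
If $e',\tilde e'$ is the frame at $(j+1,k\pm1)$, then (14) gives
$$e^Te'=p,\qquad \tilde e^T\tilde e'=c,\qquad e^T\tilde e'=\mp sz_j,\qquad \tilde e^Te'=\pm sz_{j+1}.$$
The $m$ functions $\exp(\mathrm il\alpha k)$ form an orthogonal basis on each team. Substitute
$$v_{j,k}=\sum_l\exp(\mathrm il\alpha k)\big(A_j^le-\mathrm iB_j^l\tilde e\big)$$
in the Hermitian extension of (4). Summing over $k$ and over the two signs gives $2m\sum_lQ_l$, with each $Q_l$ extended in the same way. The shift in (5) preserves $e$, reverses $\tilde e$, and multiplies $\exp(\mathrm il\alpha k)$ by $(-1)^l$. This gives (15). ∎

Replacing $B$ by $-B$ turns $Q_{-l}$ into $Q_l$, so it suffices to treat $l\ge0$. Replacing $\theta$ by $\theta+\tau$ only shifts the index in (16), so we assume from now on that $|\theta|\le\tau/2$.

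**Lemma 5.2.** *The form $Q_0$ is positive semidefinite with nullity two. The forms $Q_l$ with $2\le l\le(m-1)/2$ are positive definite.*

**Proof.** For a constant $\beta$, a positive periodic sequence $g$ and a periodic sequence $a$, expansion gives
$$
\sum_j(\mu_ja_j^2-2\beta a_ja_{j+1})=\sum_j\frac{\mu_jg_j-\beta(g_{j-1}+g_{j+1})}{g_j}a_j^2+\beta\sum_jg_jg_{j+1}\Big(\frac{a_{j+1}}{g_{j+1}}-\frac{a_j}{g_j}\Big)^2. \tag{17}
$$
The identity also holds when $a$ and $g$ vanish at $j=0,n$ and $g$ is positive in between. The two sums on the right then run over $1\le j\le n-1$ and $1\le j\le n-2$.

In $Q_0$ the variables decouple. By (13) and (17) with $g=r$ and $\beta=c$, the $B$-part is semidefinite and its kernel is spanned by $r$. The $A$-part has $\beta=p$, and its kernel contains the antiperiodic sequence $\operatorname{cn}\theta_j$. Since $\operatorname{cn}\theta_0>0$, it remains to prove that this part is definite on $\{A_0=0\}$. Take
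$$g_j=\operatorname{cn}\theta_0\operatorname{sn}\theta_j-\operatorname{sn}\theta_0\operatorname{cn}\theta_j=\sin(\operatorname{am}\theta_j-\operatorname{am}\theta_0).$$
This sequence vanishes at $j=0,n$. For $0<j<n$ it is positive, and by (13),
$$\mu_jg_j-p(g_{j-1}+g_{j+1})=(1-p)\mu_j\operatorname{cn}\theta_0\operatorname{sn}\theta_j>0 .$$
Definiteness follows from (17).

Now let $l\ge2$, so that $0<c_l\le\cos2\alpha$. Since $s|z_j|\le\sqrt{1-p^2}$, the entries of $G_j$ are bounded in absolute value by those of
$$\bar G=\begin{bmatrix}pc_l&s_l\sqrt{1-p^2}\\ s_l\sqrt{1-p^2}&cc_l\end{bmatrix}.$$
The matrix $cI-\bar G$ has the positive diagonal entry $c(1-c_l)$ and the determinant
$$(1-c_l)\big[c^2-cc_lp-(1+c_l)(1-p^2)\big].$$
The bracket equals $\cos2\alpha-c_l\ge0$ at $p=c$ and increases strictly for $p\ge c$. Thus $cI-\bar G$ is positive definite. As $\bar G$ has nonnegative entries, $\|G_j\|\le\|\bar G\|<c$.

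By (17) with $a_j=\|U_j\|$, $g=r$ and $\beta=c$, we have $2c\sum\|U_j\|\|U_{j+1}\|\le\sum\mu_j\|U_j\|^2$. Hence $Q_l\ge(1-\|\bar G\|/c)\sum\mu_j\|U_j\|^2$. ∎

Only $Q_1$ can cause instability. To analyze it, write
$$U_j=f_j\psi_j+h_j\chi_j,\qquad \psi_j=(1,-z_j)^T,\qquad \chi_j=(z_j,-1)^T .$$
This change of variables is invertible because $r_j>0$. By (15), $f$ is periodic and $h$ is antiperiodic. Geometrically, $\psi$ is a rotation about a horizontal axis, and $\chi$ is the conformal motion of the sphere toward a point of the equator. Define $P=\sum_jP_j$, where
$$P_j=\tfrac12(1+z_j)(1+z_{j+1})(\Delta f_j+\Delta h_j)^2+\tfrac12(1-z_j)(1-z_{j+1})(\Delta f_j-\Delta h_j)^2 .$$
As a form in $(\Delta f_j,\Delta h_j)$, $P_j$ has diagonal entries $1+z_jz_{j+1}\le2$, off-diagonal entry $z_j+z_{j+1}$ and determinant $r_j^2r_{j+1}^2$. Together with the arithmetic–geometric mean inequality, this gives
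$$P_j\ge\tfrac12r_j^2r_{j+1}^2\max\{(\Delta f_j)^2,(\Delta h_j)^2\},\qquad P_j\ge r_jr_{j+1}\big|(\Delta f_j)^2-(\Delta h_j)^2\big|. \tag{18}$$

**Lemma 5.3.** *We have*
$$Q_1(U)\ge(1-C\alpha)P-(2+C\alpha)\,\alpha^4\sum_jr_j^4h_j^2 .$$

**Proof.** Where no confusion arises, we omit the index $j$ and mark $j+1$ by a prime. By (14), every edge of $\mathcal B_j$ has
$$\eta=1-zz'-crr'=1-cp-s^2zz'.$$
For $l=1$ we find $G\psi'=(1-\eta,-z')^T$ and $G^T\psi=(1-\eta,-z)^T$. Using (13) and $\mu_jD_j=2cp$, we obtain
$$G_j\psi_{j+1}+G_{j-1}^T\psi_{j-1}=\mu_j\psi_j .$$
Summation by parts therefore gives $Q_1=\sum_j(T_j+F_jh_j^2)$, where
$$
\begin{aligned}
T&=\psi^TG\psi'\,(\Delta f)^2+2\Delta f\,\big(\psi^TG\chi'\,h'-\chi^TG\psi'\,h\big)+\chi^TG\chi'\,(\Delta h)^2,\\
F_j&=\mu_j\|\chi_j\|^2-\chi_j^TG_j\chi_{j+1}-\chi_{j-1}^TG_{j-1}\chi_j .
\end{aligned}
$$
The four products are
$$
\begin{gathered}
\psi^TG\psi'=1-\eta+zz',\qquad \psi^TG\chi'=z+(1-\eta)z',\qquad \chi^TG\psi'=(1-\eta)z+z',\\
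\chi^TG\chi'=cpzz'+s^2(z^2+z'^2)+c^2=1+(1-\eta)zz'-s^2r^2r'^2 .
\end{gathered}\tag{19}
$$
Consequently,
$$
\begin{aligned}
T={}&\Big(1-\frac\eta2\Big)P_j-\frac\eta2(1-zz')\big[(\Delta f)^2-(\Delta h)^2\big]-s^2r^2r'^2(\Delta h)^2\\
&-\eta(z'-z)(h+h')\Delta f .
\end{aligned}\tag{20}
$$

From $p>c$ and (14) we get
$$
\begin{gathered}
1-zz'\le rr'/c,\qquad 0\le\eta\le s^2(1-zz'),\\
(z'-z)^2=(1-zz')^2-r^2r'^2\le r^2r'^2\tan^2\alpha .
\end{gathered}
$$
By (18), the first line of (20) is thus at least $(1-C\alpha^2)P_j$. Lemma 2.2 gives $e^{-\tau}\le r'/r\le e^\tau$, so the last term of (20) is bounded in absolute value by
$$C\alpha^3r^2r'^2|h+h'|\,|\Delta f|\le C\alpha P_j+C\alpha^5\big(r^4h^2+r'^4h'^2\big).$$

Finally, a computation in Appendix A.4 shows that
$$F_j\ge-2s^4r_j^4\,(1+s^2z_j^2)/D_j^2. \tag{21}$$
Since $D_j\ge c^2$, this is at least $-(2+C\alpha^2)\alpha^4r_j^4$. Summing over $j$ proves the lemma. ∎

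The next estimate uses the antiperiodicity of $h$, and hence the parity of the ring.

**Lemma 5.4.** *If $n\alpha^3\le3$, then*
$$\alpha^4\sum_jr_j^4h_j^2\le\Big(\frac{n\alpha^3}6+C\alpha\Big)P .$$

**Proof.** We sum over the period $|j|\le(n-1)/2$, on which $|\theta_j|\le K$. We estimate $h_0$ and $h_j-h_0$ separately.

Let $\xi=f+h$. Then $\xi_0-\xi_n=2h_0$, so Cauchy–Schwarz gives
$$4h_0^2\le2P\sum_{j=0}^{n-1}\frac1{(1+z_j)(1+z_{j+1})}.$$
For $0\le j\le n$ we have $z_j\ge-\tau/2\ge-1/2$, and therefore
$$\frac1{1+z_j}=\frac12+\frac{r_j^2}{2(1+z_j)^2}\le\frac12+2r_j^2 .$$
By Lemma 2.2, $\sum r_j^2\le C/\alpha$. Hence $h_0^2\le(n/8+C/\alpha)P$. Since $\operatorname{dn}$ is unimodal on $[-K,K]$ and $2K\ge n\alpha$, the same lemma gives
$$\sum_jr_j^4\le1+\frac1\tau\int_{-K}^K\operatorname{dn}^4\le1+\frac4{3\alpha}+\frac{500e^{-n\alpha}}\alpha .$$
Using $ne^{-n\alpha}\le1/\alpha$ and $n\alpha^3\le3$, we conclude that
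$$\alpha^4h_0^2\sum_jr_j^4\le\Big(\frac{n\alpha^3}6+C\alpha\Big)P. \tag{22}$$

For $0\le i<j\le(n-1)/2$, Lemma 2.2 gives $r_j^2\le Ce^{-2(j-i)\tau}r_ir_{i+1}$. Thus
$$r_j^2|h_j-h_0|\le C\sum_{i=0}^{j-1}e^{-2(j-i)\tau}\,r_ir_{i+1}|\Delta h_i| ,$$
and the symmetric bound holds for $j<0$. The convolution kernel has sum at most $C/\alpha$. Young's inequality and (18) yield
$$\alpha^4\sum_jr_j^4(h_j-h_0)^2\le C\alpha^2P. \tag{23}$$
The lemma follows from (22), (23) and the triangle inequality in $\ell^2$. ∎

**Theorem 5.5.** *There is an absolute constant $C_0$ with the following property. Suppose $m$ and $n$ are odd and*
$$m<n\le\frac{3m^3}{\pi^3}-C_0m^2 .$$
*Then $\mathcal M_*$ is asymptotically stable under (2) on $\mathcal T_{n,m}$. In particular, a nonempty open set of initial states does not converge to $\mathcal M_o$.*

**Proof.** The hypothesis forces $m\ge5$ and gives $1-n\alpha^3/3\ge C_0\pi^2\alpha/3$. By Lemmas 5.3 and 5.4,
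$$Q_1\ge\Big(1-\frac{n\alpha^3}3-C\alpha\Big)P,$$
where $C$ does not depend on $C_0$. Choose $C_0$ so that the bracket is positive. Now $P=0$ only if $f$ and $h$ are constant, and a constant antiperiodic sequence vanishes. Thus $Q_1$ is positive semidefinite with kernel spanned by $\psi$. By Lemmas 5.1 and 5.2, the Hessian at (12) is positive semidefinite with nullity $2+1+1=4$. Rotational invariance extends this to all of $\mathcal M_*$.

The set $\mathcal M_*$ is parametrized by the rotation and the phase, that is, by $\mathcal{SO}(3)\times(\mathbb R/4K\mathbb Z)$. At (12), varying the phase gives the mode-zero field $U_j=(-\kappa\operatorname{cn}\theta_j,0)^T$. Rotating about the vertical axis gives the mode-zero field $U_j=(0,r_j)^T$. Every nonzero infinitesimal rotation about a horizontal axis gives a nonzero field in the modes $l=\pm1$. The parametrization is therefore an immersion of a closed connected four-dimensional manifold, and Lemma 2.1(ii) applies. ∎

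Theorems 4.3, 4.5 and 5.5 together give the following answer to the thick ring problem.

**Corollary 5.6.** *Let $n_*(m)$ be the least integer such that $\mathcal M_o$ is almost globally asymptotically stable on every graph satisfying Assumption 3.1 with team size $m$ and $n>n_*(m)$. Define $n_{\mathcal T}(m)$ in the same way for the graphs $\mathcal T_{n,m}$ alone. As $m\to\infty$ through odd values,*
$$\Big(\frac3{\pi^3}+o(1)\Big)m^3=n_{\mathcal T}(m)\le n_*(m)\le240m^3 .$$

**Remark 5.7.** The constant has the following informal explanation. For $n\gg m$, the map (12) wraps around the sphere within a stretch of order $m$ teams and stays near the poles elsewhere. Moving this stretch conformally toward a point of the equator contributes about $-\frac83m\alpha^3$ to the Hessian, which is purely an effect of the lattice. On an odd ring the motion must reverse its sign in one turn, at a cost of about $8m/n$. The two terms balance at $n\alpha^3=3$. Lemma 2.3 shows that, in the limit, no other way of wrapping the sphere is harder to destabilize.

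## 6 Conclusions

The two parities in [1] behave very differently once the ring is thickened. An even ring tolerates teams of any size. An odd ring of length $n$, with connected regular couplings, tolerates teams up to a constant multiple of $n^{1/3}$, and this order cannot be improved. On the product of two odd rings the transition occurs at $n\sim3m^3/\pi^3$. Below it the cyclic formation is still the only global minimizer up to rotation, and the graph has all of its symmetries, yet the elliptic formations capture an open set of initial states.

We have not computed $C_0$, and the compactness argument gives no bound on $m_0$. We also do not know whether the product graph is asymptotically the worst thick ring, that is, whether $240$ can be replaced by $3/\pi^3+o(1)$ in Theorem 4.3.

## References

[1] W. Song, J. Markdahl, S. Zhang, X. Hu, Y. Hong. Intrinsic reduced attitude formation with ring inter-agent graph. *Automatica* 85, 2017. arXiv:1705.09950.

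[2] S. Zhang, W. Song, F. He, Y. Hong, X. Hu. Intrinsic tetrahedron formation of reduced attitude. arXiv:1609.08493.

[3] S. Zhang, F. He, Y. Hong, X. Hu. An intrinsic approach to formation control of regular polyhedra for reduced attitudes. arXiv:1805.07823.

[4] J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 2018. arXiv:1609.04885.

[5] L. Mi, J. Gonçalves, J. Markdahl. Asymptotically stable polarization of multi-agent gradient flows over manifolds. arXiv:2301.04877.

[6] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[7] F. Rakoto Endor, I. Waldspurger. Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.

[8] A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.

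[9] N. Boumal, V. Voroninski, A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. arXiv:1606.04970.

[10] H. Wu. Simple cuts, simple landscape: dimension-free rank bounds for Burer–Monteiro factorizations via rank-width. arXiv:2610.40872.

[11] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. arXiv:1812.03046.

[12] L. O'Carroll, V. Srinivas, A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. arXiv:2211.12389.

[13] H. Kawamura, S. Miyashita. Phase transition of the two-dimensional Heisenberg antiferromagnet on the triangular lattice. *J. Phys. Soc. Japan* 53, 1984.

[14] J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automat. Control* 66, 2021.

[15] A. A. Belavin, A. M. Polyakov. Metastable states of two-dimensional isotropic ferromagnets. *JETP Lett.* 22, 1975.

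[16] L. Cai, E. M. Chudnovsky, D. A. Garanin. Collapse of skyrmions in 2d ferro- and antiferromagnets. arXiv:1204.4848.

[17] H. Brezis, J.-M. Coron. Large solutions for harmonic maps in two dimensions. *Comm. Math. Phys.* 92, 1983.

[18] S. Villain-Guillot, R. Dandoloff, A. Saxena, A. R. Bishop. Topological solitons and geometrical frustration. *Phys. Rev. B* 52, 1995.

[19] Ya. I. Granovskii, A. S. Zhedanov. Periodic structures on a quantum spin chain. *Sov. Phys. JETP* 62, 1985.

[20] P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Math. 949, Springer, 1982.

[21] E. T. Whittaker, G. N. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press, 1927.

[22] F. Hélein. *Harmonic Maps, Conservation Laws and Moving Frames*, 2nd ed. Cambridge Univ. Press, 2002.

[23] J. Eells, L. Lemaire. A report on harmonic maps. *Bull. London Math. Soc.* 10, 1978.

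[24] Yu. D. Burago, V. A. Zalgaller. *Geometric Inequalities*. Springer, 1988.

## A Proofs

### A.1 Proof of Lemma 2.2

We have $\operatorname{dn}'=-\kappa^2\operatorname{sn}\operatorname{cn}$ and $|\operatorname{cn}|\le\operatorname{dn}$. Hence $|\operatorname{dn}'|\le\operatorname{dn}$, which also gives the lower bound. On $[0,K]$,
$$\big(\log(\operatorname{dn}+\kappa\operatorname{cn})\big)'=-\kappa\operatorname{sn}\le\operatorname{dn}-1 .$$
Since $\int_0^K\operatorname{dn}=\pi/2$, it follows that $\operatorname{dn}\theta\le2e^{\pi/2-\theta}\le10e^{-\theta}$. Finally, the substitution $\vartheta=\operatorname{am}\theta$ and the identity $\operatorname{dn}^2K=1-\kappa^2$ give
$$\int_{-K}^K\operatorname{dn}^4=\int_{-\pi/2}^{\pi/2}\big(\cos^2\vartheta+\operatorname{dn}^2K\,\sin^2\vartheta\big)^{3/2}d\vartheta\le\frac43+\frac{3\pi}2\operatorname{dn}^2K\le\frac43+500e^{-2K}.\qquad∎$$

### A.2 Proof of Lemma 2.3

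We use three classical facts.

- A weak $W^{1,2}_{\rm loc}$ solution $X:\mathcal Z\to\mathcal S^2$ of $\operatorname{div}(X\times\nabla X)=0$ is a smooth harmonic map [22].
- Its Hopf differential $\|X_t\|^2-\|X_\varphi\|^2-2\mathrm iX_t^TX_\varphi$ is holomorphic in $t+\mathrm i\varphi$. If it vanishes identically, $X$ is holomorphic or antiholomorphic [22,23].
- An open subset of $\mathcal S^2$ of area $a$ has boundary of length at least $\sqrt{a(4\pi-a)}$ [24].

We may assume $\nabla X\in L^4(\mathcal Z)$. The Hopf differential is then square integrable, hence bounded by the mean value property. By Liouville's theorem it is constant, and so it is zero. Thus $X$ is an open map, and $\varrho=\|X_\varphi\|^2=\|\partial_\pm X\|^2$ is the absolute value of its Jacobian. We must show that $\int\varrho^2\ge8\pi/3$.

Let $L(t)=\int\sqrt\varrho\,d\varphi$ and $J(t)=\int\varrho\,d\varphi$. By Cauchy–Schwarz, $L^2\le2\pi J$ and $J^2\le2\pi\int\varrho^2d\varphi$. Hence
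$$\int\varrho^2d\varphi\ge\frac{L^2J}{4\pi^2}. \tag{24}$$
Also $L\in L^4(\mathbb R)$, so $\liminf L=0$ at both ends of the cylinder.

Fix $t_0$. For $t\ge t_0$, let $a(t)$ be the area of the open set $X(\{(t',\varphi):t_0<t'<t\})$, counted without multiplicity. The boundary of this set lies in two curves of lengths $L(t_0)$ and $L(t)$. Therefore
$$L(t_0)+L(t)\ge\sqrt{a(t)\big(4\pi-a(t)\big)}. \tag{25}$$
By the area formula, $a$ is locally Lipschitz with $a(t_0)=0$ and $0\le a'\le J$. Combining (24) and (25),
$$\int_{\mathcal Z}\varrho^2\ge\frac1{4\pi^2}\int_0^{a(\infty)}\Big(\sqrt{a(4\pi-a)}-L(t_0)\Big)_+^2\,da .$$

Let $t_0\to-\infty$ along a sequence with $L(t_0)\to0$. The number $a(\infty)$ is positive and does not decrease along this sequence. By (25), it satisfies $a(\infty)(4\pi-a(\infty))\le L(t_0)^2$, so it tends to $4\pi$. We obtain
$$\int_{\mathcal Z}\varrho^2\ge\frac1{4\pi^2}\int_0^{4\pi}a(4\pi-a)\,da=\frac{8\pi}3.\qquad∎$$

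### A.3 Proof of Lemma 3.2

Let $x_j$ be the common value on $\mathcal V_j$. By (3), $x_{j-1}+x_{j+1}=\lambda_jx_j$ with $\lambda_j=x_j^T(x_{j-1}+x_{j+1})$. Hence all $x_j$ lie in one plane through the origin. Testing (4) with fields that are normal to this plane and constant on teams gives $\sum\lambda_j\phi_j^2\ge2\sum\phi_j\phi_{j+1}$ for all antiperiodic $\phi$. Adding this inequality for $\cos(\pi j/n)$ and $\sin(\pi j/n)$ yields
$$\sum_jx_j^Tx_{j+1}\ge n\cos(\pi/n).$$

On antiperiodic sequences, the largest eigenvalue of the form $\sum\phi_j\phi_{j+1}$ is $\cos(\pi/n)$, and its eigenspace is spanned by the same two sequences. Therefore $x_j=b_1\cos(\pi j/n)+b_2\sin(\pi j/n)$ for some $b_1,b_2\in\mathbb R^3$. Since $n\ge3$ and all $x_j$ are unit vectors, $b_1$ and $b_2$ are orthonormal. Thus $(-1)^jx_j$ is a cyclic formation. ∎

### A.4 Proof of inequality (21)

Write $Z=z_j^2$, $\sigma=s^2$ and $D=1-\sigma Z$. By (19), (13) and (14),
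$$F_j=\mu_j(1+Z-cpZ)-2\sigma Z-2c^2-\sigma\Big(\mu_j^2Z-\frac{2(p^2-1+Z)}D\Big).$$
Substituting $\mu_j=2cp/D$ gives $F_j=F(p)$, where
$$F(p)=\frac{2c(1+Z)}D\,p-\frac{2H}D\,p^2-2\sigma Z-2c^2-\frac{2\sigma(1-Z)}D,\qquad H=c^2Z+\frac{2\sigma c^2Z}D-\sigma .$$
We regard $F$ as a polynomial in $p$, with $Z$ and $\sigma$ fixed. Expanding with $c^2=1-\sigma$ gives
$$F(c)=-\frac{2\sigma^2(1-Z)^2(1+\sigma Z)}{D^2},$$
which is the right side of (21). It remains to show that $F(p)\ge F(c)$.

Since $D\ge c^2$, we have $H\le Z-\sigma(1-Z)\le Z$. Hence
$$F(p)-F(c)=\frac{2(p-c)}D\big[c(1+Z)-(p+c)H\big]\ge\frac{2(p-c)}D\,(c-pZ).$$
The function $t(1-t^2)$ decreases for $t\ge1/\sqrt3$, and $p>c\ge\cos(\pi/5)>1/\sqrt3$. Therefore
$$pZ\le p\kappa^2=\frac{p(1-p^2)}{s^2}\le\frac{c(1-c^2)}{s^2}=c,$$
and so $F(p)\ge F(c)$. ∎
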